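# How Many Analytic Centers Approach a Solution of a Quasimonotone Variational Inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic center algorithm of Marcotte and Zhu is only known to converge along a subsequence. We show that its full sequence of iterates need not approach the solution set, even with exact centers and a smooth quasimonotone mapping in dimension three that admits a dual solution. On the other hand, for any continuous mapping with a dual solution on a full-dimensional polytope, an infinite run approaches the solution set along a proportion of its iterates that is bounded below in terms of the dimension alone. This proportion is one up to dimension four, and the full sequence qualifies up to dimension two.

**Keywords:** variational inequalities, cutting planes, analytic centers, quasimonotonicity, cluster points

## 1. Introduction. Notation and definitions

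Marcotte and Zhu [6] extended the analytic center method of Goffin et al. [5] to Lipschitz variational inequalities whose dual is solvable. They proved that, unless their algorithm stops at a solution, *some subsequence* of its iterates converges to one. In this paper we ask how large such a subsequence must be. For a continuous mapping with a dual solution, on a polytope with nonempty interior in $R^n$, we prove that the distance from the iterates to the solution set tends to zero

- along the full sequence if $n\le 2$;
- along a set of indices of density one if $n\le 4$;
- along a set of indices of lower density at least $\theta_n$ for every $n$, where $\theta_n$ depends only on $n$ and is of order $1/(n^3\log n)$.

The first statement is false for every $n\ge3$. We construct a $C^\infty$ quasimonotone mapping with a dual solution such that, for infinitely many $k$, at least $k/(\log k)^4$ of the first $k$ exact centers lie at distance one or more from the solution set. We do not know whether the second statement holds for $n\ge5$.

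To our knowledge, earlier results on analytic centers under dual solvability, including Zeng's extension [9] to convex bodies, give no information on the size of the subsequence. Other algorithms are better understood. The projection method of Ye and He [8] converges as a full sequence, and the ellipsoid method of Anagnostides et al. [1] finds approximate solutions of Lipschitz problems in polynomial time. Our bound $\theta_n$ adapts the potential and determinant estimates of Nesterov [7] and Goffin et al. [4], which we apply to a selected part of the cuts.

Throughout, $X=\{x\in R^n: s_i(x)\ge0,\ -m\le i<0\}$ is a compact polyhedron with nonempty interior, the $s_i$ being nonconstant affine functions, and $F:X\to R^n$ is continuous. The *primal* and *dual* solution sets are

$$X_P^*=\{x^*\in X:\langle F(x^*),x-x^*\rangle\ge0\ \ \forall x\in X\},$$

$$X_D^*=\{x^*\in X:\langle F(x),x-x^*\rangle\ge0\ \ \forall x\in X\}.$$

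The set $X_P^*$ is nonempty and closed, and contains $X_D^*$. The mapping $F$ is *quasimonotone* if

$$\langle F(x),y-x\rangle>0\ \Rightarrow\ \langle F(y),y-x\rangle\ge0\qquad\forall x,y\in X.$$

Let $\Gamma(y,x)$ be continuous, and strongly monotone in $y$ with constant $\beta>0$. Let $w(x)\in X$ be the unique solution of

$$\langle\Gamma(w(x),x)-\Gamma(x,x)+F(x),\,y-w(x)\rangle\ge0\qquad\forall y\in X.$$

As in [6], $w$ is continuous, its fixed points form $X_P^*$, and

$$\langle F(x),x-w(x)\rangle\ge\beta\|w(x)-x\|^2. \tag{1}$$

Fix $\alpha\in(0,\beta)$ and $\rho\in(0,1)$. Let $l(x)$ be the least integer $l\ge0$ such that

$$\langle F(x+\rho^l(w(x)-x)),\,x-w(x)\rangle\ge\alpha\|w(x)-x\|^2, \tag{2}$$

and set $G(x)=F(x+\rho^{l(x)}(w(x)-x))$. With zero stopping tolerance, the method of [6] reads as follows.

ANALYTIC CENTER ALGORITHM

**Step 0** (initialization) Fix a centering tolerance $\kappa\ge0$ and set $k=0$.

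**Step 1** (centering) Let $X^k=\{x:s_i(x)\ge0\ \forall i<k\}$ and $\varphi_k=-\sum_{i<k}\log s_i$. The minimizer $c^k$ of $\varphi_k$ is the *exact center*. Find an interior point $x^k$ of $X^k$ such that¹

$$\varphi_k(x^k)\le\varphi_k(c^k)+\kappa. \tag{3}$$

**Step 2** (stopping test) If $x^k\in X_P^*$, STOP.

**Step 3** (cut) Set $a_k=G(x^k)/\|G(x^k)\|$ and $s_k(x)=\langle a_k,x^k-x\rangle$. Replace $k$ by $k+1$ and go to Step 1. □

The *lower density* of a set $J$ of indices is $\liminf_k |J\cap[0,k)|/k$.

## 2. The proportion of iterates that approach the solution set

In the first three propositions, $\{a_k\}$ is an arbitrary infinite sequence of unit vectors. We define

$$X^\infty=\bigcap_kX^k,\qquad \delta_k=\max_{x\in X^k}\operatorname{dist}(x,X^\infty),\qquad d_k=\max_{x\in X^\infty}s_k(x).$$

By compactness, $\delta_k$ decreases to zero. Let $\hat y$ be the centroid of $X^\infty$ in its affine hull. By the Minkowski–Radon inequality (see [2]), $\hat y+(\hat y-z)/n\in X^\infty$ for every $z\in X^\infty$. Since $s_k\ge0$ on $X^\infty$, this gives

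$$s_k(\hat y)\ge d_k/(n+1). \tag{4}$$

If $\varphi=-\sum_{i\in I}\log s_i$ is finite at $x$ and $z$, then

$$\varphi(x)+\varphi(z)-2\varphi\Big(\frac{x+z}2\Big)=\sum_{i\in I}\Delta(s_i(x),s_i(z)), \tag{5}$$

where the symmetric function $\Delta$ satisfies

$$\Delta(p,q):=\log\frac{(p+q)^2}{4pq}\ \ge\ \max\Big\{\Big(\frac{p-q}{p+q}\Big)^2,\ \log\frac p{4q}\Big\}. \tag{6}$$

Finally, the equation $\nabla\varphi_k(c^k)=0$ can be written

$$\sum_{i<k}s_i(y)/s_i(c^k)=m+k\qquad\forall y\in R^n. \tag{7}$$

**Proposition 1.** *Let $K=8e^{2\kappa}$. Then*

(i) *$s_i(x^{k+1})\le Ks_i(x^k)$ for all $i<k$;*

(ii) *$\sum_{i<k}s_i(y)/s_i(x^k)\le K(m+k)$ for all $y\in X^k$.*

**Proof:** Let $v=(x^k+x^{k+1})/2$. Since $s_k(v)=s_k(x^{k+1})/2$, condition (3) yields

$$\varphi_k(x^{k+1})\le\varphi_k(v)+\log2+\kappa,\qquad \varphi_k(x^k)\le\varphi_k(v)+\kappa.$$

Adding these inequalities and using (5) and (6), we obtain (i). The same argument with the midpoint of $x^k$ and $c^k$ gives $s_i(c^k)\le Ks_i(x^k)$, so (ii) follows from (7). □

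We now set

$$C_n=36n(n+1)^2,\qquad \theta_n=\frac1{1+2C_n\log C_n}.$$

**Proposition 2.** *For every $\gamma>0$, the set $\{k:d_k<\gamma\}$ has lower density at least $\theta_n$. In particular, $X^\infty$ has empty interior.*

**Proof:** Choose $k_0$ such that $\delta_{k_0}\le\gamma$. For $k>k_0$, let

$$B=\{j: k_0\le j<k,\ d_j\ge\gamma\},\qquad N=|B|,\qquad Q=m+k-N+1+\kappa.$$

We may assume $N\ge1$. In this proof only, divide $s_j$ and $a_j$ by $2d_j$ for each $j\in B$. This does not affect (3). By the choice of $k_0$ and by (4),

$$|s_j|\le1\ \text{ on }X^{k_0},\qquad s_j(\hat y)\ge\tau:=\frac1{2n+2}\qquad\forall j\in B. \tag{8}$$

Let $\psi_q=-\sum_{j\in B,\,j<q}\log s_j$, and let $z^q$ minimize $\psi_q$ over $X^q$. For $q\in B$, set $r_q=s_q(z^{q+1})>0$. The sets $X^q$ are nested, so $\psi_{q+1}(z^{q+1})-\psi_q(z^q)$ is at least $-\log r_q$ if $q\in B$, and is nonnegative otherwise. Since $\psi_{k_0}=0$ and $\psi_k(z^k)\le\psi_k(\hat y)\le-N\log\tau$, we obtain

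$$\prod_{q\in B}r_q\ge\tau^N. \tag{9}$$

Fix $q\in B$ and let $v=(x^q+z^{q+1})/2$, which lies in $X^{q+1}$. As $s_q(v)=r_q/2$, the minimality of $z^{q+1}$ implies

$$\psi_q(z^{q+1})\le\psi_q(v)+\log2.$$

At most $m+k-N$ constraints of $X^q$ have their index outside $B$, and each satisfies $s_i(v)\ge s_i(x^q)/2$. Hence (3) implies

$$\psi_q(x^q)\le\psi_q(v)+(m+k-N)\log2+\kappa.$$

Set $f=x^q-z^{q+1}$. Adding the last two inequalities and using (5), (6) and (8), we get

$$\sum_{j\in B,\,j<q}\langle a_j,f\rangle^2\le4Q. \tag{10}$$

Moreover, $\langle a_q,f\rangle=r_q$, and $|\langle a_j,f\rangle|\le2$ for all $j\in B$.

On the span of $\{a_j:j\in B\}$, consider the positive definite operators

$$H_q=\frac QN\sum_{j\in B}a_ja_j^T+\sum_{j\in B,\,j<q}a_ja_j^T.$$

By (10), $f^TH_qf\le8Q$. The Cauchy–Schwarz inequality then gives

$$\frac{\det H_{q+1}}{\det H_q}=1+a_q^TH_q^{-1}a_q\ge1+\frac{r_q^2}{8Q}\qquad\forall q\in B.$$

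Now $H_k=(1+N/Q)H_{k_0}$. Using (9) and the convexity of the increasing function $\lambda\mapsto\log(1+e^\lambda)$, we find

$$n\log\Big(1+\frac NQ\Big)\ \ge\ \sum_{q\in B}\log\Big(1+\frac{r_q^2}{8Q}\Big)\ \ge\ N\log\Big(1+\frac{\tau^2}{8Q}\Big)\ \ge\ \frac{\tau^2N}{9Q}.$$

Thus $N/Q\le C_n\log(1+N/Q)$. The convex function $\lambda-C_n\log(1+\lambda)$ vanishes at $0$ and is positive at $2C_n\log C_n$. Hence $N\le 2QC_n\log C_n$, that is,

$$N\le(1-\theta_n)(k+m+1+\kappa).$$

This proves the first claim. If $X^\infty$ contained a ball of radius $\gamma$, we would have $d_k\ge\gamma$ for all $k$, a contradiction. □

The last assertion is the qualitative form of the finite cut property of [4, 6]. It shows that $X^\infty$ has dimension at most three when $n\le4$. To exploit this, we parametrize supporting hyperplanes by the points of a surrounding surface, a device used by Dudley [3].

**Proposition 3.** *If $n\le4$ and $\gamma>0$, the set $B=\{k:d_k\ge\gamma\}$ has density zero.*

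**Proof:** We may assume that $B$ is infinite and that the affine hull $E$ of $X^\infty$ is a linear subspace. Let $p_j$ be the projection of $x^j$ onto $X^\infty$, and $b_j$ the projection of $a_j$ onto $E$. Then

$$|s_j(z)-\langle b_j,p_j-z\rangle|\le\delta_j\qquad\forall z\in X^\infty.$$

Hence $\|b_j\|$ is bounded away from zero for large $j\in B$. For such $j$, set $\nu_j=b_j/\|b_j\|$ and $\omega_j=p_j+\nu_j$.

If $(p,\nu)$ is a cluster point of $\{(p_j,\nu_j)\}_{j\in B}$, then $\nu$ is an outer unit normal to $X^\infty$ at $p$. Therefore $p+\nu$ lies in

$$\Sigma=\{\omega\in E:\operatorname{dist}(\omega,X^\infty)=1\}.$$

Any two such cluster points satisfy

$$0\le\langle\nu,p-p'\rangle\le\langle\nu-\nu',p-p'\rangle\le\tfrac14\|(p+\nu)-(p'+\nu')\|^2.$$

Fix an integer $I\ge1$. Since $\|b_j\|\le1$, compactness shows that, for all sufficiently large $j<q$ in $B$,

$$0<s_j(x^q)\le\tfrac14\|\omega_j-\omega_q\|^2+\tfrac12\,4^{-I}. \tag{11}$$

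The set $\Sigma$ bounds a convex body in $E$. Projection onto that body is nonexpansive and maps a large sphere of $E$, of dimension at most two, onto $\Sigma$. Thus there is a constant $C$ such that, for each $i\ge1$, $\Sigma$ is covered by at most $C4^i$ open sets of diameter $2^{-i}$. Discard finitely many indices of $B$ so that (11) always holds and the first $I$ covers contain all remaining $\omega_j$.

Let $N$ be the number of remaining indices below $k$. Let $P_i$ count the pairs $j<q$ among them for which $s_j(x^q)\le4^{-i}$. By (11) and the Cauchy–Schwarz inequality,

$$P_i\ge \frac{N^2}{2C4^i}-\frac N2\qquad(1\le i\le I).$$

Summing over these scales, and then using (4) and Proposition 1(ii), we obtain

$$\frac{IN^2}{2C}-4^IN\ \le\ \sum_{i=1}^I4^iP_i\ \le\ \sum_{j<q}\frac2{s_j(x^q)}\ \le\ \frac{2N(n+1)K(m+k)}\gamma,$$

where $j$ and $q$ range over the $N$ remaining indices. Hence $\limsup_kN/k\le4C(n+1)K/(\gamma I)$. As $I$ is arbitrary, the result follows. □

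We now return to the cuts generated by $G$. The next result is a uniform version of [6, Proposition 3].

**Proposition 4.** *Let $y^*\in X_D^*$ and assume that the algorithm does not stop. Then $y^*\in X^\infty$. Moreover, for every $\epsilon>0$ there exists $\gamma>0$ such that*

$$\operatorname{dist}(x^k,X_P^*)\ge\epsilon\ \Rightarrow\ d_k\ge s_k(y^*)\ge\gamma.$$

**Proof:** Let $y=x+\rho^{l(x)}(w(x)-x)$. From $\langle F(y),y-y^*\rangle\ge0$ and (2), we get

$$\langle G(x),x-y^*\rangle\ge\alpha\rho^{l(x)}\|w(x)-x\|^2. \tag{12}$$

In particular, $y^*\in X^\infty$. On the compact set $\{x\in X:\operatorname{dist}(x,X_P^*)\ge\epsilon\}$, the norm $\|w(x)-x\|$ is bounded away from zero. At each point of this set, (1) shows that some exponent satisfies (2) strictly, and that exponent satisfies (2) in a neighborhood. Hence $l(x)$ is bounded on the set. Since $G$ is bounded, the conclusion follows from (12). □

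**Theorem 1.** *Let $X\subset R^n$ be a compact polyhedron with nonempty interior, let $F$ be continuous on $X$, and let $X_D^*$ be nonempty. If the algorithm does not stop, then $\operatorname{dist}(x^k,X_P^*)\to0$*

(i) *along a set of indices of lower density at least $\theta_n$;*

(ii) *along a set of indices of density one, if $n\le4$;*

(iii) *along the full sequence, if $n\le2$.*

**Proof:** Let $\theta=\theta_n$ in case (i) and $\theta=1$ in case (ii). By Propositions 2–4, each set $J_i=\{k:\operatorname{dist}(x^k,X_P^*)<1/i\}$ has lower density at least $\theta$. Choose $k_1<k_2<\cdots$ such that $|J_i\cap[0,k)|\ge(\theta-1/i)k$ for all $k\ge k_i$. The set

$$J=\bigcup_i\big(J_i\cap[0,k_{i+1})\big)$$

has lower density at least $\theta$, and its elements beyond $k_i$ lie in $J_i$. This proves (i) and (ii).

Now let $n\le2$, so that $X^\infty$ is a point or a segment, and suppose that $\bar x\notin X_P^*$ is a cluster point. Along a subsequence, $x^k\to\bar x$ and $s_k$ converges to an affine function $\bar s$. By Proposition 4,

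$$\bar s\ge0\ \text{ on }X^\infty,\qquad \bar s(\bar x)=0<\bar s(y^*). \tag{13}$$

Thus $X^\infty$ is a segment and $\bar x$ is one of its endpoints. At most two cluster points therefore lie outside the closed set $X_P^*$, and some closed ball around $\bar x$ contains no other cluster point.

By (i), the sequence leaves this ball infinitely often. Hence there is a subsequence along which $x^k\to\bar x$ and $x^{k+1}\to z\in X^\infty$, with $z\ne\bar x$. Proposition 1(i) gives $x^k+(x^k-x^{k+1})/K\in X^k$. In the limit, $\bar x+(\bar x-z)/K\in X^\infty$, which is impossible for an endpoint. □

## 3. A quasimonotone counterexample

We first construct a sequence of cuts, and then a mapping that generates it. All centers in this section are exact. We identify a cut with its slack function, which may be rescaled without changing the centers.

**Proposition 5.** *For arbitrary cuts through exact centers,*

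(i) *$s_i(c^{k+1})\le3s_i(c^k)$ for all $i<k$;*

(ii) *$s_{k+1}(c^{k+2})\ge-s_{k+1}(c^k)/6$.*

**Proof:** Let $q_i=s_i(c^k)/s_i(c^{k+1})$ for $i\le k$, so that $q_k=0$. Applying (7) at both centers, we obtain

$$\sum_{i<k}(q_i+1/q_i-2)=1.$$

Hence $1/3\le q_i\le3$ for $i<k$, which proves (i). It also follows that $\sum_{i\le k}(1-q_i)^2\le4$.

Let $z=c^{k+1}+(c^{k+1}-c^k)/4$ and $v_i=(1-q_i)/4$. Then $s_i(z)=(1+v_i)s_i(c^{k+1})$ for $i\le k$, with $\sum v_i=0$ and $\sum v_i^2\le1/4$. Since $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$,

$$\varphi_{k+1}(z)\le\varphi_{k+1}(c^{k+1})+\tfrac14\le\varphi_{k+1}(c^{k+2})+\tfrac14.$$

For (ii), we may assume that $s_{k+1}(z)=-s_{k+1}(c^k)/4$ is positive. The inequality $\varphi_{k+2}(c^{k+2})\le\varphi_{k+2}(z)$ then gives $s_{k+1}(c^{k+2})\ge e^{-1/4}s_{k+1}(z)$, and (ii) follows. □

We work in the box $[0,1]\times[-1,1]\times[0,1]$, with coordinates $(t,u,h)$. A *side cut* through a center $(t_r,u_r,h_r)$ has the form

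$$\sigma_r=t_r-t+\mu_r(u-u_r),\qquad\mu_r\ge0.$$

It is *flat* if $\mu_r=0$ and *tilted* otherwise. The facet $t\le1$ counts as a flat cut. The most recent flat cut, written $t\le T$, is the *wall*. Only tilted cuts will involve $u$, so every center satisfies

$$\frac{2u}{1-u^2}=g:=\sum_{\text{tilted }r}\frac{\mu_r}{\sigma_r},\qquad\text{and hence}\qquad 0\le u\le g/2. \tag{14}$$

We shall use the following condition.

**(W)** On the part of the box where $t\le T$, all tilted cuts are positive and $g<1/200$.

The next proposition moves the center across the strip $0.046<u\le0.049$ and back, without letting it enter the strip.

**Proposition 6.** *Assume (W), and let $(t_0,u_0,h_0)$ be the current center. There is a tilted cut $\sigma$, with coefficient $\mu$, such that, as long as only flat cuts follow it, the subsequent centers $(t_i,u_i,h_i)$ satisfy:*

(i) *$u_1>0.049$, and $u_i\le0.046$ for $i\ge2$;*

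(ii) *$\sigma=10\mu$ at the first of these centers, and $t_0-t_1\ge9.9\mu$;*

(iii) *$\sigma\ge(t_0-t_i)/2$ at the $i$-th center.*

**Proof:** The next center depends continuously on $\mu$, by the implicit function theorem. The value of $\mu/\sigma$ at that center is zero for $\mu=0$ and at least $1/3$ for $\mu=1$. Choose $\mu$ so that this value is $1/10$.

By (W) and (14), $0\le u_0\le1/400$ and $0.049<u_1\le0.0525$. Since $10\mu=t_0-t_1+\mu(u_1-u_0)$, we obtain (ii). At the $i$-th center we have $t_i\le t_1$ and

$$\sigma\ge t_0-t_i-\mu/400,$$

which gives (iii).

By Proposition 5(ii), $t_1-t_2\ge(t_0-t_1)/6$. For $i\ge2$ it follows that $\sigma\ge\frac76(9.9\mu)-\mu/400\ge11.5\mu$. Hence $g\le1/11.5+1/200<0.092$, and $u_i\le0.046$. □

**Proposition 7.** *There exist an infinite sequence of cuts through exact centers of the box, a set $S$ of indices, a point $y^*=(0,0,h^*)\in X^\infty$, and a neighborhood $W$ of an interior point $\bar y=(1/4,0,\bar h)$ of the box, such that:*

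(i) *for $k\in S$, the cut is flat and $c^k$ satisfies $t>1/2$ and $u>0.049$; for $k\notin S$, $c^k$ satisfies $u\le0.046$;*

(ii) *each cut is positive on some later polytope $X^q$;*

(iii) *each cut is either positive on $W$ or made at a center with $t<1/8$;*

(iv) *$|S\cap[0,k)|\ge k/(\log k)^4$ for infinitely many $k$.*

**Proof:** The cuts are made in rounds. At the start of each round, (W) holds, $T>1/2$, and there is a distinguished constraint $h\ge b(t)$, the *floor*, with $b$ affine and the following property.

**(H)** Every other constraint involving $h$ is positive on the graph of $b$ over $[0,1]$.

Initially $T=1$ and $b=0$.

*Roof cuts.* Let $\ell(t)$ be either $2-t$ or $1+t$, and set $\xi=(h-b(t))/\ell(t)$. A *roof cut* through a center at which $\xi=\xi_r$ is the affine function

$$\ell(t)(\xi_r-\xi)=b(t)+\xi_r\ell(t)-h.$$

Roof cuts preserve (W) and (H). Suppose that we make $M$ of them in succession, with the same $\ell$. By (H), there is $\bar\xi>0$ such that the earlier constraints involving $h$, other than the floor, are positive for $0\le t\le1$ and $0\le\xi\le\bar\xi$. The numbers $\xi_M$ decrease to zero as $M\to\infty$, since otherwise an open set above the floor would never be cut, contrary to Proposition 2. We always take $M$ so large that $\xi_M\le\bar\xi$.

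In the coordinates $(t,u,\xi)$, the floor and these roof cuts contribute to the barrier the term $-(M+1)\log\ell(t)$ and a function of $\xi$ alone. Stationarity in $t$ shows that the resulting center, and any center obtained by adding further side cuts, satisfies

$$\sum_r\frac1{\sigma_r}=(M+1)\frac{\ell'(t)}{\ell(t)}+\frac1t+O(1). \tag{15}$$

The sum runs over the wall in force during the roof cuts and the side cuts added since. The term $O(1)$ comes from the other earlier constraints that depend on $t$. These are positive on the compact set $[0,T]\times[-1,1]\times[0,\bar\xi]$, so the term is bounded independently of $M$ and of the added side cuts.

Each round has three phases.

*Phase 1.* Make roof cuts with $\ell=2-t$. By (15), $1/t\ge(M+1)/2-O(1)$, so we can stop with a center at which $t<1/8$. Through this center make the opposite cut $\xi\ge\xi'$, and take $b+\xi'\ell$ as the new floor. Since $0<\xi'<\xi_M\le\bar\xi$, property (H) holds again.

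*Phase 2.* Using the new floor, make $M$ roof cuts with $\ell=1+t$, where $M$ is a new large integer. Set

$$L=\log M,\qquad\lambda=7L/M,\qquad N=\lfloor ML^{-5/4}\rfloor,\qquad R=\lceil L^{9/4}\rceil.$$

*Phase 3.* Make $N$ side cuts. Write $t_0=T$, and let $t_i$ be the first coordinate of the center through which the $i$-th of them passes. That cut is tilted, as in Proposition 6, if

- $i\le N-R$,
- $t_{i-1}-t_i\le2\lambda$, and
- none of the preceding $R$ cuts is tilted.

Otherwise it is flat. The index following each tilted cut is put in $S$.

We verify by induction on $i$ that, for $M$ large, Proposition 6 applies whenever it is called for, and that

$$t_0-t_i\le i\lambda,\qquad t_{i-1}-t_i\ge\frac1{3M}. \tag{16}$$

If the first inequality failed for the first time at $i$, we would have $t_r-t_i>(i-r)\lambda$ for all $r<i$. By Proposition 6(iii), the left side of (15) would be at most $2(1+L)/\lambda<M/3$, whereas its right side is at least $M/3$. This proves the first inequality.

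Since $N\lambda\to0$, we have $t_i>1/2$ for large $M$. The right side of (15) is then at most $2M$, so $\sigma_{i-1}\ge1/(2M)$ at the $i$-th center. Together with Proposition 6(ii), this gives the second inequality.

Suppose that cut $r$ is tilted. Proposition 5(i), applied to the flat cut $t\le t_{r-1}$, gives $t_r-t_{r+1}\le4\lambda$. Hence $\mu_r\le\lambda/2$ by Proposition 6(ii).

Now consider a moment when a new tilted cut is due, or the end of the phase. By (16), the $j$-th most recent tilted cut of the phase has $t_r$ at least $jR/(3M)$ beyond the current wall. On the part of the box that satisfies the wall constraint, its slack is therefore at least

$$\frac{jR}{3M}-\lambda\ge\frac{jR}{4M}.$$

The tilted cuts of the phase thus add at most $14L(1+L)/R$ to $g$, a quantity that tends to zero as $M\to\infty$. Since the inequality in (W) held strictly on a compact set, (W) remains true for large $M$. This completes the induction, and shows that the conditions required at the start of the next round hold.

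By (16), at least $N/2$ indices satisfy $t_{i-1}-t_i\le2\lambda$. Each such index $i\le N-R$ is tilted or lies at most $R$ steps after a tilted one. The round therefore adds at least

$$\frac{N/2-R}{R+1}\sim\frac M{2L^{7/2}}$$

indices to $S$. It ends at iteration $k=M+N+O(1)$, so the inequality in (iv) holds there once $M$ is large.

Property (i) follows from (W), (14), Proposition 6 and the bound $T>1/2$.

For (ii), a tilted cut is positive on the polytope at the end of its round, by (W). A flat cut is positive on the polytope once the next flat cut is made. Every floor is eventually replaced, and every constraint involving $h$ that is present at the start of a round, other than the floor, is positive on the polytope after Phase 1.

At the start of each round, the point $(0,0,b(0))$ is feasible. Any cluster point $y^*$ of these points lies in $X^\infty$.

Finally, let $b_1>0$ be the floor created in the first round, and set

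$$W=\{1/8<t<1/2,\ |u|<1,\ 0<h<b_1(t)\},\qquad\bar h=b_1(1/4)/2.$$

All side cuts are positive on $W$. So are all roof cuts, since their hyperplanes lie above the graph of $b_1$. The remaining cuts create floors and are made at centers with $t<1/8$. This proves (iii). □

**Theorem 2.** *Let $X=[0,1]\times[-1000,1000]\times[0,1]$, let $\Gamma(y,x)=y-x$, and let $\alpha,\rho\in(0,1)$. There exists a quasimonotone mapping $F$ of class $C^\infty$ on $X$, with $X_D^*\ne\emptyset$, for which the algorithm with exact centers does not stop and*

$$\big|\{j<k:\operatorname{dist}(x^j,X_P^*)\ge1\}\big|\ge\frac k{(\log k)^4}$$

*for infinitely many $k$. In particular, the iterates have a cluster point that is not a solution.*

**Proof:** Analytic centers commute with invertible affine maps, so we can transfer Proposition 7 to $X$ by setting $x=(t,1000u,h)$. Write the centers as $x^k$ and the cuts as $s_k(x)=\langle a_k,x^k-x\rangle$, with $\|a_k\|=1$. For $k\in S$, $a_k$ is the first coordinate vector $e_1$.

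Let $U=\{x\in X:x_2\ge48\}$, and let $V\subset W$ be a closed ball with center $\bar y$ and radius $r\le1$. By Proposition 7(ii), the numbers $s_k(y^*)$ and $\inf_{j>k}s_k(x^j)$ are positive. For $k\notin S$, we can therefore choose nonincreasing radii $r_k\in(0,1]$ such that the closed ball $B_k$ with center $x^k$ and radius $r_k$ lies in $X$, and

$$2r_k<\inf_{j>k}s_k(x^j),\qquad r_k<s_k(y^*). \tag{17}$$

By Proposition 7(iii), we may also require that

$$r_k<\min_Vs_k\qquad\text{or}\qquad B_k\subset\{x_1<1/8\}. \tag{18}$$

Call $U$, $V$ and the balls $B_k$ *pieces*. They carry the monotone mappings

$$D_U(x)=x-\bar y,\qquad D_V(x)=e_1,\qquad D_{B_k}(x)=a_k.$$

Say that a piece $P$ *keeps* a set $Z$ if $\langle D_P(x),z-x\rangle<0$ for all $x\in P$ and $z\in Z$. This forces $P\cap Z=\emptyset$. We make three observations.

- If $x\in U$, $z\in X$ and $z_2\le47$, then $\langle x-\bar y,z-x\rangle\le-48+2$. Hence $U$ keeps $y^*$, $V$ and every $B_k$.
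- By (17), $B_k$ keeps $y^*$ and every $B_j$ with $j>k$.
- The ball $V$ keeps $y^*$. By (18), either $B_k$ keeps $V$ or $V$ keeps $B_k$.

Thus every piece keeps $y^*$ and, of any two distinct pieces, one keeps the other.

Let $\chi:R\to[0,1]$ be smooth, zero on $(-\infty,48]$, positive beyond, and equal to one on $[49,\infty)$. Let $\zeta:R^3\to[0,1]$ be smooth, equal to one for $\|x\|\le1/2$ and to zero for $\|x\|\ge1$. With $\epsilon_k=(r_k/2)^{k+1}$, define

$$F(x)=\chi(x_2)(x-\bar y)+10^7\,\zeta\Big(\frac{x-\bar y}r\Big)e_1+\sum_{k\notin S}\epsilon_k\,\zeta\Big(\frac{x-x^k}{r_k}\Big)a_k.$$

The series converges uniformly together with its derivatives of every order. Hence $F$ is $C^\infty$, and in particular Lipschitz on $X$. It vanishes outside the pieces, and on each piece $P$ it is a pointwise nonnegative multiple of $D_P$. Since all pieces keep $y^*$, we have $y^*\in X_D^*$.

Suppose that $\langle F(x),z-x\rangle>0$ and $\langle F(z),x-z\rangle>0$. Then $x$ and $z$ lie in pieces. These cannot be distinct, since one would keep the other. They cannot coincide either, since each $D_P$ is monotone. Hence $F$ is quasimonotone.

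It remains to check that the algorithm generates the prescribed cuts. Here $\beta=1$, and $w(x)$ is the projection of $x-F(x)$ onto $X$.

If $k\notin S$, then $\epsilon_k\le r_k/2$, so that

$$w(x^k)=x^k-\epsilon_ka_k,\qquad F(w(x^k))=\epsilon_ka_k.$$

Thus (2) holds with $l=0$, and $G(x^k)=\epsilon_ka_k$.

If $k\in S$, then $x_2^k>49$, so that $w(x^k)=\bar y$. Moreover,

$$\langle F(\bar y),x^k-\bar y\rangle\ge10^7/4\ge\|x^k-\bar y\|^2.$$

Again (2) holds with $l=0$, and $G(x^k)=10^7a_k$.

In both cases $w(x^k)\ne x^k$. By induction, the algorithm never stops and produces the sequence $\{x^k\}$.

Finally, no point with $x_2>48$ is a solution, since $\langle F(x),\bar y-x\rangle<0$ there. Hence $\operatorname{dist}(x^k,X_P^*)\ge1$ for all $k\in S$, and Proposition 7(iv) completes the proof.² □

The example extends to every $n>3$: multiply $X$ by $[-1,1]^{n-3}$ and give $F$ zero components in the new variables. The phenomenon depends on the choice of center. If $x^k$ were the centroid of $X^k$, then $x^k+(x^k-y^*)/n$ would lie in $X^k$, which contradicts (13) in the limit. Every cluster point would then be a solution, in any dimension.

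## Notes

1. Condition (3) covers the usual approximate centers, for which there are multipliers $y_i>0$ such that $\sum y_i\nabla s_i=0$ and $\sum(v_i-1)^2\le\eta^2<1$, where $v_i=y_is_i(x^k)$. Indeed, $\sum y_is_i$ is then constant, so that $\varphi_k(x^k)-\varphi_k(c^k)\le\sum(v_i-1-\log v_i)\le\eta^2/(2-2\eta)$.
2. This mapping has zeros that are not dual solutions, so it is not pseudomonotone. The example also does not affect finite termination under a positive stopping tolerance, which follows from [6].

## References

1. I. Anagnostides, G. Farina, T. Sandholm, and B.H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432, 2025.
2. T. Bonnesen and W. Fenchel, Theorie der konvexen Körper, Springer: Berlin, 1934.
3. R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," Journal of Approximation Theory, vol. 10, pp. 227–236, 1974.
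4. J.-L. Goffin, Z.Q. Luo, and Y. Ye, "Complexity analysis of an interior cutting plane method for convex feasibility problems," SIAM Journal on Optimization, vol. 6, pp. 638–652, 1996.
5. J.-L. Goffin, P. Marcotte, and D.L. Zhu, "An analytic center cutting plane method for pseudomonotone variational inequalities," Operations Research Letters, vol. 20, pp. 1–6, 1997.
6. P. Marcotte and D.L. Zhu, "A cutting plane method for solving quasimonotone variational inequalities," Computational Optimization and Applications, vol. 20, pp. 317–324, 2001.
7. Yu. Nesterov, "Complexity estimates of some cutting plane methods based on the analytic barrier," Mathematical Programming, vol. 69, pp. 149–176, 1995.
8. M. Ye and Y. He, "A double projection method for solving variational inequalities without monotonicity," Computational Optimization and Applications, vol. 60, pp. 141–150, 2015.
9. R. Zeng, "Analytic center cutting plane methods for variational inequalities over convex bodies," arXiv:1706.03707, 2017.
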